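# A zero–one law for conformal prediction with kernel sum-of-squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel sum-of-squares (kSoS) prediction bands are trained to cover every pre-training point, and split conformal prediction then shifts them by a constant to reach the nominal level. We ask whether this shift can undo the 100% coverage constraint when the noise is unbounded. For heteroscedastic Gaussian noise and Matérn kernels, we find the limit shape of the bands and deduce a zero–one law: the calibrated interval becomes empty on a fraction α of the inputs and infinitely wide on the rest. Tuning does not remove the failure. With fixed regularization weights and smoothness ν > 1, an oracle choosing a common lengthscale and the symmetry penalty obtains conditional coverage if and only if the noise level is a concave isotropic paraboloid. With free weights, conditional coverage forces the fit to ignore all responses away from the maximum of the noise level. A multiplicative score restores conditional coverage for every continuous positive noise level.

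## 1. Introduction

Conformal prediction (CP) equips any predictive model with intervals of guaranteed marginal coverage. Applications also call for *adaptivity*: coverage should be close to nominal at each input. This cannot be guaranteed without assumptions (Vovk, 2012; Barber et al., 2021), but a flexible method can be expected to achieve it asymptotically in simple models.

Allain et al. (2026) target adaptivity by learning the two sides of the band as kSoS functions, coupled by a symmetry penalty. Their problem is convex because it demands 100% coverage of the pre-training set, and calibration is left to remove the excess. With unbounded noise, however, the excess grows with the sample size and varies with the input, while calibration subtracts a single number. *Can the calibrated band still be adaptive, for some choice of the hyperparameters?*

**Contributions.** Section 2 recalls the method. In Section 3.1, we identify what it estimates under Gaussian noise and show that its local coverage has the worst limit compatible with marginal validity. In Section 3.2, we allow data-driven and oracle tuning, and determine exactly which noise levels can be fitted when the weights are fixed. Section 3.3 shows that changing the score repairs the method. Complete proofs are in Appendix A.

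## 2. Conformal prediction and 100% coverage

**Kernel sum-of-squares.** Let $k_\theta(x,y)=\kappa((x-y)/\theta)$ be the Matérn kernel on $\mathbb R^d$ with smoothness $\nu>0$ and $\kappa(0)=1$. Its reproducing kernel Hilbert space $\mathcal H_\theta$ has feature map $\phi$ and norm
$$\|g\|^2=c_{\nu,d}\,\theta^{-d}\int(1+\theta^2|\omega|^2)^s|\hat g(\omega)|^2d\omega,\qquad s=\nu+d/2 .$$
A positive semi-definite operator $A$ defines the non-negative function $f_A(x)=\langle\phi(x),A\phi(x)\rangle$ (Marteau-Ferey et al., 2020).

Let $r_i=Y_i-\widehat m(X_i)$ be the residuals on the pre-training set $\mathcal D_n$, and $P_n$ its empirical measure. Writing $+$ and $-$ for the upper and lower sides, the problem of Allain et al. (2026) is
$$\min_{A_\pm\succeq0}\ \sum_\pm\big\{bP_nf_{A_\pm}+\Omega(A_\pm)\big\}+\mathcal P\quad\text{s.t.}\quad f_{A_\pm}(X_i)\ge\pm r_i,\ \ i\in[n].\tag{1}$$
Here $A_\pm$ acts on $\mathcal H_{\theta_\pm}$ and $\Omega(A)=\lambda_1\operatorname{tr}A+\lambda_2\|A\|_F^2$. The *weights* satisfy $b,\lambda_1\ge0$ and $\lambda_2>0$. The term $\mathcal P$ is one of two penalties:

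- the training set penalty $\lambda_{\rm pen}P_n(f_{A_+}-f_{A_-})^2$;
- when $\theta_+=\theta_-$, the operator penalty, a non-negative combination of $\|A_+-A_-\|_\star$ and $\|A_+-A_-\|_F^2$.

We denote the unique solution by $\widehat A_\pm$ and its functions by $\widehat f_\pm$.

**Split conformal calibration.** With $r=Y-\widehat m(X)$, the score is $S=\max\big(r-\widehat f_+(X),-r-\widehat f_-(X)\big)$. Its adjusted $(1-\alpha)$-quantile $\widehat q$ on $m$ calibration points gives
$$\widehat C(x)=\big[\widehat m(x)-\widehat f_-(x)-\widehat q,\ \widehat m(x)+\widehat f_+(x)+\widehat q\,\big].$$

**Earlier guarantees.** Covering all the data with a kSoS function goes back to Liang (2022), and was developed by Fan et al. (2023) and Allain et al. (2025). These works rescale the band multiplicatively. The additive score comes from conformalized quantile regression (Romano et al., 2019), which is asymptotically adaptive when its quantile estimates are consistent (Sesia & Candès, 2020).

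The known guarantees for kSoS bands concern marginal coverage, mean width, and lower bounds on neighborhood coverage. To our knowledge, the limit of their local coverage has not been determined. The closest negative results are on regression with interpolating kernel estimators (Rakhlin & Zhai, 2019; Haas et al., 2023). We borrow their approach for one regime, in which the band resolves individual points.

**Assumption 2.1.** The data are i.i.d. with $Y=\mu(X)+\sigma(X)\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$. The law $P_X$ has a density bounded above and below on $\mathcal X=[0,1]^d$. The function $\sigma$ is continuous, positive and non-constant, with maximum $\bar\sigma$. The predictive model is exact, $\widehat m=\mu$. The ratio $\theta_-/\theta_+$ stays in a compact subset of $(0,\infty)$, and we write $\theta=\theta_+$.

This assumption is in force throughout, and $n,m\to\infty$. Hyperparameters not declared fixed may depend on $n$, on $\mathcal D_n$ and on $\sigma$. In particular, the strength of $\mathcal P$ is always arbitrary. Limits of random quantities are in probability.

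We call the band **adaptive** if its lower and upper local coverages $\Phi\big((\widehat f_\pm+\widehat q)/\sigma\big)$ tend to $1-\alpha/2$ in $L^1(P_X)$. This says that the two absolute coverage gaps used by Allain et al. (2026) vanish. Equivalently,
$$\widehat f_\pm+\widehat q\to z\sigma\ \text{ in measure},\qquad z=\Phi^{-1}(1-\alpha/2).\tag{2}$$

## 3. Adaptivity of calibrated kernel SoS bands

### 3.1. Limit shape and zero–one law

The hyperparameters act mainly through one length. For $w>0$, let
$$a(w)=\sqrt{2\log(e+nw^d)},\qquad D_w=(\theta/w)^{2\nu},\qquad\rho(w)=w^{-d}\big(\lambda_1D_w+\lambda_2a(w)D_w^2\big).$$
The largest noise variable in a cube of side $w$ is about $a(w)$, and following these local maxima costs about $a(w)\rho(w)$ in regularization. The **resolution** $h$ is the largest $w\le\min(1,\theta)$ such that $\rho(w)\ge b$. For fixed weights, $h\asymp\min(1,\theta)$.

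**Theorem 3.1** (Limit shape).

(a) *If $h\to0$ and $nh^d\to\infty$, then $\widehat f_\pm/a(h)\to F:=\sigma$ in measure.*

(b) *If the weights and $\theta_+=\theta_-$ are fixed, then $\widehat f_\pm/a(1)\to F:=\int k_\theta(\cdot,y)^2d\Gamma(y)$ uniformly on $\mathcal X$. Here $\Gamma$ maximizes $2\int\sigma\,d\Gamma-\iint k_\theta^2\,d\Gamma d\Gamma$ over positive measures on $\mathcal X$.*

In both cases the height of the band varies by an amount that diverges relative to the noise. The calibration scores then reflect the position of $X$ and no longer the residual.

**Theorem 3.2** (Zero–one law). *Suppose that the level sets of $\sigma$ have measure zero. Consider case (a), or case (b) with $\nu\in\{\frac12,\frac32,\frac52,\dots\}$. Let $t$ be the $\alpha$-quantile of $F(X)$, and let $X$ be a new input. For every $L>0$, with probability tending to one,*
$$\widehat C(X)=\emptyset\ \text{ if }F(X)<t,\qquad\widehat C(X)\supset[\mu(X)-L,\mu(X)+L]\ \text{ if }F(X)>t .$$
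*Hence the local coverage $p(x)=\mathbb P(Y\in\widehat C(x)\mid X=x,\text{data})$ tends to $\mathbf 1\{F(x)>t\}$ in $L^1(P_X)$, and*
$$\int|p-(1-\alpha)|\,dP_X\to2\alpha(1-\alpha).$$

No function with values in $[0,1]$ and mean $1-\alpha$ has a larger gap, so the limit is strictly worse than that of a constant-width band. As an example, take the noise of the first benchmark of Allain et al. (2026): $X$ is uniform on $[-1,1]$, $\sigma(x)=\sqrt{0.1+2x^2}$ and $\alpha=0.1$. In case (a), the intervals become empty on $|x|<0.1$.

**Elements of proof.** A sum of bumps bounds the optimal value of (1). This makes the solution Hölder regular on most cubes of side $h$, so it cannot reach the local maxima through thin spikes. For the upper bound, we show that any mass above $a(h)\sigma$ can be removed at a profit.

### 3.2. Hyperparameter tuning

One may hope that another tuning avoids this behavior. The next result shows what that would require. Let
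$$R=n(\lambda_1\bar D+\lambda_2\bar D^2),\qquad\bar D=\max(1,n^{1/d}\theta)^{2\nu},$$
which is the cost of placing one bump on each observation.

**Theorem 3.3** (An adaptive band ignores the data). *Suppose that $b=O(R)$, which holds whenever $b=O(n(\lambda_1+\lambda_2))$. Suppose that the band is adaptive, and let $\epsilon>0$. Then, with probability tending to one, all constraints with $\sigma(X_i)\le\bar\sigma-\epsilon$ are inactive, and deleting them leaves $\widehat f_\pm$ unchanged.*

*If the pre-training inputs are replaced by a regular grid and $\mathcal P$ is the training set penalty, the same holds with no condition on $b$.*

The responses away from the maximum of $\sigma$ can therefore affect the fit only through the hyperparameters. This rules out grid search, whatever its criterion.

**Corollary 3.4.** *For each $n$, fix a list of $N$ hyperparameter vectors satisfying the conditions of Theorem 3.3. Let $\sigma_0,\dots,\sigma_N$ be distinct noise levels with the same maximum $\bar\sigma$, which coincide on a set $V$ and are at most $\bar\sigma-\epsilon$ outside $V$. Then no rule for selecting from the list is adaptive for all of them.*

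Allain et al. (2026) fix the weights and tune the lengthscales and the penalty. For this protocol with a common lengthscale, we obtain a complete answer, even when the search is over a continuum.

**Theorem 3.5** (Only paraboloids). *Let $\nu>1$, fix the weights, and take $\theta_+=\theta_-$. Some choice of the lengthscale and of the penalty strength makes the band adaptive if and only if*
$$\sigma(x)=\bar\sigma-\beta|x-x_0|^2\qquad\text{for some }\beta>0,\ x_0\in\mathcal X .$$

The exception comes from the kernel itself. The paraboloid is the Taylor expansion of $\kappa^2$, and it appears when $\theta\asymp(\log n)^{1/4}$.

### 3.3. A multiplicative score

By Theorem 3.1(a), the band has the right shape up to a factor. This suggests the multiplicative calibration of the earlier kSoS papers, applied to both sides as in Kivaranovic et al. (2020).

**Proposition 3.6.** *Calibrate with the score $\inf\{q\ge0:-q\widehat f_-(X)\le r\le q\widehat f_+(X)\}$, which gives the interval $[\widehat m-\widehat q\widehat f_-,\ \widehat m+\widehat q\widehat f_+]$. If $h\to0$ and $nh^d\to\infty$, then $\widehat q\,\widehat f_\pm\to z\sigma$ in measure. Both local coverages thus tend to $1-\alpha/2$.*

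Problem (1) and the finite-sample marginal guarantee are unchanged.

## 4. Conclusion

Under Gaussian noise, a kSoS band of intermediate resolution estimates the noise level times a diverging factor. Division removes this factor, whereas subtraction produces a zero–one law. The results are asymptotic, and since the factor grows only like $\sqrt{\log n}$, they do not contradict good behavior on small samples. We have not treated other noise distributions, an estimated mean, unbounded lengthscale ratios, or $b\gg R$ with random inputs.

## A. Proofs

Constants $c,C>0$ do not depend on $n$. Since $a(w)\le a(Lw)\le L^{d/2}a(w)$ for $L\ge1$,
$$L^{-d-4\nu}\rho(w)\le\rho(Lw)\le L^{-d/2}\rho(w).\tag{3}$$
Thus $h$ is well defined and $b\le\rho(h)$, with equality if $h<\min(1,\theta)$.

### A.1. Regular samples

For dyadic $w\le1$, the *cells* of side $w$ are the dyadic cubes that partition $\mathcal X$, and $\operatorname{avg}$ is the mean over them. For a cell $Q$, set
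$$M_Q^\pm=\max_{X_i\in Q}\pm\varepsilon_i,\qquad\pi_Q=P_n(Q)/w^d,\qquad\bar\pi_Q=P_X(Q)/w^d,$$
with $M_Q^\pm=0$ if $Q$ is empty. A sequence of samples is *regular* if the following hold.

- **(R1)** For some $K$ and all dyadic $w\in[n^{-1/d},1]$,
$$W(w):=\operatorname{avg}\Big(\sum_\pm|M_Q^\pm/a(w)-1|^4+|\pi_Q-\bar\pi_Q|^4\Big)\le K/a(w).$$
- **(R2)** $P_n\varepsilon^2\le2$, and the empirical distribution function of the $\varepsilon_i$ tends to $\Phi$.
- **(R3)** For each fixed cell $Q$, $\max_{X_i\in Q}r_i-\max_{X_i\in Q}(-r_i)\to0$.

**Lemma A.1.** *For every $\epsilon>0$ there are events $E_n$ with $\liminf\mathbb P(E_n)\ge1-\epsilon$ such that every sequence of samples taken in the $E_n$ is regular.*

*Proof.* The maximum of $N$ standard Gaussian variables has mean $\sqrt{2\log N}+O(1)$ and, by Gaussian concentration, a bounded fourth central moment. The number of points in $Q$ is binomial with mean $\asymp nw^d\ge1$. Binomial tail and moment bounds then give
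$$\mathbb E|M_Q^\pm-a(w)|^4\le C,\qquad\mathbb E|\pi_Q-\bar\pi_Q|^4\le C(nw^d)^{-2}.$$
Therefore $\mathbb E\sum_wa(w)W(w)\le C\sum_wa(w)^{-3}\le C\sum_{j\ge1}j^{-3/2}$, and Markov's inequality gives (R1). For a grid, take $\bar\pi_Q=1$ and use $|\pi_Q-1|\le C(nw^d)^{-1/d}$.

Condition (R2) follows from the law of large numbers.

For (R3), condition on the inputs. Let $\bar\Phi=1-\Phi$ and $G(t)=\sum_{X_i\in Q}\bar\Phi(t/\sigma(X_i))$, and define $t_n\to\infty$ by $G(t_n)=1$. For $u,v\ge0$ we have $\bar\Phi(u+v)\le e^{-uv}\bar\Phi(u)$. Hence $G(t_n+\delta)\to0$ and $G(t_n-\delta)\to\infty$ for every $\delta>0$. Each of the two maxima exceeds $t$ with probability between $1-e^{-G(t)}$ and $G(t)$, so both equal $t_n+o_{\mathbb P}(1)$. A diagonal argument produces the $E_n$. ∎

It suffices to prove our statements about $\widehat f_\pm$ along deterministic regular sequences, with deterministic hyperparameters. Indeed, a failure with probability bounded below would provide such a sequence along which the statement fails. We also pass to subsequences freely, so that any given ratio converges in $[0,\infty]$.

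We record two consequences of (R1).

- **(C1)** If $nw^d\to\infty$, then $P_n(U)-P_X(U)\to0$ uniformly over unions $U$ of cells of side $w$. In this regime, $a(Lw)\sim a(w)$ for fixed $L>0$.
- **(C2)** $M_Q^\pm\sim a(1)$ for each fixed cell $Q$. Hence $|r_i|\le(\sigma(X_i)+o(1))a(1)$ uniformly in $i$, and $\max_i\pm r_i\sim\bar\sigma a(1)$.

### A.2. Two estimates for kSoS functions

Both lemmas hold in either space $\mathcal H_{\theta_\pm}$, since $\theta_\pm\asymp\theta$.

**Lemma A.2** (Bumps). *Fix $g\in C_c^\infty(\mathbb R^d)$. Let $w\le C\theta$, let the points $y_j$ be $w$-separated, and put $g_j=g((\cdot-y_j)/w)$. For $H_j\ge0$, the operator $B=\sum H_j\,g_j\otimes g_j$ satisfies*
$$f_B=\sum H_jg_j^2,\qquad\operatorname{tr}B\le CD_w\sum H_j,\qquad\|B\|_F^2\le CD_w^2\sum H_j^2 .$$

*Proof.* Rescale so that $w=1$. The squared kernel norm is then at most $CD_w\|\cdot\|_{H^{\lceil s\rceil}}^2$. The supports have bounded overlap, so $T:(c_j)\mapsto\sum c_jg_j$ satisfies $\|T\|^2\le CD_w$ on $\ell^2$. Finally, $B=T\operatorname{Diag}(H)T^*$. ∎

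**Covering operators.** Take $g$ supported in $(-1,2)^d$ with $\sum_{j\in\mathbb Z^d}g(\cdot-j)^2=1$. This gives one bump $g_Q$, supported in the tripled cube $3Q$, for each dyadic cube $Q\subset\mathbb R^d$ of side $w$. For $I\subset[n]$, let $B_I$ be the operator with heights $H_Q=\max\{|r_i|:i\in I,\ X_i\in3Q\}$.

Then $f_{B_I}(X_i)\ge|r_i|$ for $i\in I$, and on a cell $Q$,
$$f_{B_I}\le\max\{|r_i|:i\in I,\ X_i\in5Q\}.\tag{4}$$
Using $B_{[n]}$ on both sides is feasible and gives $\mathcal P=0$. Suppose that $n^{-1/d}\le w\le C\theta$ and that the points of $I$ lie in a fraction $\eta$ of the cells. Lemma A.2, (R1) and Hölder's inequality yield
$$P_nf_{B_I}\le C\sqrt\eta\,a(w),\qquad\Omega(B_I)\le C\sqrt\eta\,a(w)\rho(w).\tag{5}$$

**Local regularity.** Define $|A|_w=D_w^{-1}\min\big(w^d\operatorname{tr}A,\ w^{d/2}\|A\|_F\big)$. The definitions give
$$\Omega(A)\ge a(w)\rho(w)\min(u,u^2),\qquad u=|A|_w/a(w).\tag{6}$$
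Let $\gamma=\min(\nu,1)/2$. On a cell of side $w$, set $\|f\|_Q=\sup_Q|f|+w^\gamma[f]_{C^\gamma(Q)}$, where the bracket is the Hölder seminorm.

**Lemma A.3.** *Let $A\succeq0$.*

(i) $\int_{\mathcal X}f_A\le C|A|_\theta$.

(ii) *There is a power of two $k_0$, depending only on $\nu$ and $d$, with the following property. For a cell $Q$ of side $w$, let $l_Q=\max_{Q'}\inf_{Q'}f_A$, where $Q'$ ranges over its subcells of side $w/k_0$. Then $\|f_A\|_Q\le C(l_Q+e_Q)$, with $e_Q\ge0$ and $\operatorname{avg}e_Q\le C|A|_w$.*

*Proof.* (i) The operator $T=\int_{\mathcal X}\phi(x)\otimes\phi(x)\,dx$ satisfies $T\preceq C\theta^dI$, because $\|g\|_{L^2}^2\le C\theta^d\|g\|^2$. Now $\int f_A=\operatorname{tr}(AT)$ and $(\int f_A)^2\le\int\|A\phi\|^2=\operatorname{tr}(ATA)$.

(ii) We use a sampling inequality of the type studied by Narcowich et al. (2005). On the unit cube, the Bramble–Hilbert lemma (Dupont & Scott, 1980) and Sobolev embedding give a polynomial $P$ of degree less than $s$ with $\|g-P\|_{C^\gamma}\le C|g|_{H^s}$. For $k_0$ large, Markov's polynomial inequality gives $\|P\|_{C^\gamma}\le C\max_Z|P|$ for every set $Z$ meeting all subcells. After rescaling,
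$$\|g\|_Q^2\le C\big(\max_Zg^2+\langle g,T_Qg\rangle\big),\qquad\text{where }\langle g,T_Qg\rangle=w^{2\nu}|g|^2_{H^s(Q)}.$$
Squared Sobolev seminorms are superadditive, and $|g|^2_{H^s(\mathbb R^d)}\le C\theta^{-2\nu}\|g\|^2$. Hence $\sum_QT_Q\preceq CD_w^{-1}I$.

Let $v(x)=A^{1/2}\phi(x)$, so that $f_A=\|v\|^2$. Apply the inequality to $g=A^{1/2}e=\langle v(\cdot),e\rangle$ and take the supremum over unit vectors $e$. This proves the bound with $e_Q=\|A^{1/2}T_QA^{1/2}\|_{\rm op}$. Finally,
$$\sum_Qe_Q\le\sum_Q\operatorname{tr}(T_QA)\le CD_w^{-1}\operatorname{tr}A,\qquad\sum_Qe_Q^2\le\sum_{Q,Q'}\operatorname{tr}(T_QAT_{Q'}A)\le CD_w^{-2}\|A\|_F^2 .$$
The first bound, and the second with Cauchy–Schwarz, give $\operatorname{avg}e_Q\le C|A|_w$. ∎

### A.3. Proof of Theorem 3.1

**Part (a).** Take a dyadic $w\in(h/2,h]$, and write $a=a(w)\sim a(h)$ and $\rho=\rho(w)\ge b$. By (5), the optimal value is at most $Ca\rho$. By (6), $|\widehat A_\pm|_w\le Ca$. There are two cases.

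- If $\theta/w\to\infty$, then $b=\rho(h)\ge c\rho$, so $P_n\widehat f_\pm\le Ca$.
- If $\theta\asymp w$, then $\int_{\mathcal X}\widehat f_\pm\le Ca$ by Lemma A.3(i).

In both cases, by Markov's inequality and (C1), the subcells of side $w/k_0$ on which $\inf\widehat f_\pm>La$ have total measure at most $C/L+o(1)$. By Lemma A.3(ii), $\|\widehat f_\pm\|_Q\le La$ outside a fraction $C/L+o(1)$ of the cells.

*Step 1: lower bound.* Fix $\epsilon>0$, put $L=1/\epsilon$, and choose a dyadic $\xi$ with $L(\sqrt d\,\xi)^\gamma\le\epsilon$. Call a subcell $Q'\subset Q$ of side $\xi w$ *good* if $\|\widehat f_\pm\|_Q\le La$ and $M^\pm_{Q'}\ge(1-\epsilon)a$. By (R1) and (C1), the other subcells have Lebesgue and empirical measure at most $C\epsilon+o(1)$.

On a good subcell, $\widehat f_\pm/a$ oscillates by at most $\epsilon$, and it is at least $(1-\epsilon)\sigma(X_i)$ at some $X_i$. Hence $\widehat f_\pm/a\ge\sigma-C\epsilon$ there. Since $\epsilon$ is arbitrary,
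$$\int_{\mathcal X}(\sigma-\widehat f_\pm/a)_+\to0,\qquad P_n(\sigma-\widehat f_\pm/a)_+\to0.\tag{7}$$

*Step 2: upper bound when $\theta/w\to\infty$.* Use $B=B_{[n]}$ at scale $L'w$, where $L'$ is a fixed power of two. By (4) and (R1), $P_nf_B\le a(P_n\sigma+o(1))$. By (3) and (5), $\Omega(B)\le CL'^{-d/2}ab$, with $C$ independent of $L'$. Optimality gives
$$\sum_\pm P_n(\widehat f_\pm/a-\sigma)\le CL'^{-d/2}+o(1).$$
With (7), this shows that $P_n|\widehat f_\pm/a-\sigma|\to0$.

If $\widehat f_\pm/a-\sigma$ exceeds $3\epsilon$ somewhere on a good subcell, it exceeds $\epsilon$ on all of it. The union of such subcells has vanishing empirical measure, hence vanishing Lebesgue measure by (C1). This proves convergence in measure.

*Step 3: upper bound when $\theta\asymp w$.* The width term may now be negligible, so the gain must come from $\Omega$. Fix a small $\epsilon$. Choose $\delta\le\epsilon^4$ such that $\sigma$ varies by at most $\epsilon$ over distance $\delta$, and put $\mathcal X_\delta=[\delta,1-\delta]^d$. In this step, $C$ does not depend on $\epsilon$, and inequalities hold for large $n$.

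We first smooth the solution. Let $\zeta$ be a smooth probability density supported in the ball of radius $\delta$, and let $U_y$ be translation by $y$, which is unitary. Set
$$A'_\pm=(1+C_1\epsilon)\int U_y\widehat A_\pm U_y^*\,\zeta(y)\,dy,\qquad f_{A'_\pm}=(1+C_1\epsilon)\,\widehat f_\pm*\zeta .$$
By convexity, $\Omega(A'_\pm)\le\Omega(\widehat A_\pm)+C\epsilon a\rho$. Since $\int_{\mathcal X}\widehat f_\pm\le Ca$, each derivative of $f_{A'_\pm}/a$ is bounded on $\mathcal X_\delta$, uniformly in $n$. By (7), $f_{A'_\pm}/a\ge\sigma+3\epsilon$ on $\mathcal X_\delta$, for a constant $C_1$ depending only on $\min\sigma$.

We next split off the excess. Choose $g_0\in C_c^\infty(\operatorname{int}\mathcal X_\delta)$ with $g_0^2\le\sigma+2\epsilon$ on $\mathcal X$ and $g_0^2\ge\sigma+\epsilon$ on $\mathcal X_{2\delta}$. On each side, put
$$\chi=g_0\sqrt{a/f_{A'}},\qquad\psi=\sqrt{1-\chi^2}.$$
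The functions $\chi$ and $\psi-1$ are supported in $\mathcal X$, and each of their derivatives is bounded uniformly in $n$. Let $\Lambda=(1-\theta^2\Delta)^{s/2}$, with the lengthscale of the side considered. The ratio of the symbol of $\Lambda$ at two frequencies differing by $\omega$ is at most $(1+\theta|\omega|)^s$. Since $\theta\to0$, Young's inequality gives
$$\|\Lambda\chi\Lambda^{-1}-\chi\|_{L^2\to L^2}\le C\int|\hat\chi(\omega)|\big((1+\theta|\omega|)^s-1\big)d\omega\to0,$$
and likewise for $\psi$. As $\chi^2+\psi^2=1$, the map $J:g\mapsto(\chi g,\psi g)$ from $\mathcal H$ to $\mathcal H\oplus\mathcal H$ has norm at most $1+o(1)$. The diagonal blocks $A^\chi$ and $A^\psi$ of $JA'J^*$ therefore satisfy
$$f_{A^\chi_\pm}=ag_0^2,\qquad f_{A^\psi_\pm}=f_{A'_\pm}-ag_0^2,\qquad\Omega(A_\pm^\chi)+\Omega(A_\pm^\psi)\le\Omega(\widehat A_\pm)+C\epsilon a\rho.\tag{8}$$

Finally, we restore feasibility. Let $I=\{i:|r_i|>ag_0(X_i)^2\}$. By (R1), its points lie in a fraction $C\delta+o(1)$ of the cells. The pair $A^\chi_\pm+B_I$ is feasible and has zero training set penalty. For the operator penalty, replace both operators by their mean, which does not increase the other terms.

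By (5), adding $B_I$ costs at most $C\epsilon a\rho$. This includes the cross term $2\lambda_2\langle A^\chi,B_I\rangle_F\le2\sqrt{\Omega(A^\chi)\Omega(B_I)}$. By (7) and $b\le\rho$, the width term of this pair exceeds the optimal one by at most $C\epsilon a\rho$. Optimality thus gives
$$\sum_\pm\Omega(\widehat A_\pm)\le\sum_\pm\Omega(A^\chi_\pm)+C\epsilon a\rho .$$
With (8), we get $\Omega(A^\psi_\pm)\le C\epsilon a\rho$. By (6) and Lemma A.3(i), $\int_{\mathcal X}f_{A_\pm^\psi}\le C\sqrt\epsilon\,a$. Hence
$$\int_{\mathcal X_\delta}\widehat f_\pm\le\int_{\mathcal X}f_{A'_\pm}\le a\Big(\int_{\mathcal X_\delta}\sigma+C\sqrt\epsilon\Big).$$
Together with (7), this gives $\limsup\int_{\mathcal X_\delta}|\widehat f_\pm/a-\sigma|\le C\sqrt\epsilon$. Letting $\epsilon\to0$ proves part (a).

**Part (b).** Put $\Pi_x=\phi(x)\otimes\phi(x)$, so that $f_A(x)=\langle A,\Pi_x\rangle_F$. Since $k_\theta^2\ge c$ on $\mathcal X^2$, a maximizer $\Gamma$ exists by weak compactness. Its optimality conditions read
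$$F\ge\sigma\ \text{ on }\mathcal X,\qquad F=\sigma\ \text{ on }\operatorname{supp}\Gamma .$$
In particular, its mass lies in $[\bar\sigma,\bar\sigma/c]$. The operator $A^\star=\int\Pi_y\,d\Gamma(y)$ has $f_{A^\star}=F$ and $\|A^\star\|_F^2=\int\sigma\,d\Gamma$.

Write $a=a(1)$. By (C2), $(1+o(1))aA^\star$ is feasible on both sides. Dividing the objective by $a^2$ gives
$$\sum_\pm\|\widehat A_\pm/a\|_F^2\le2\|A^\star\|_F^2+o(1).$$
The functions $\widehat f_\pm/a$ are therefore equicontinuous, and (C2) gives $\widehat f_\pm/a\ge\sigma-o(1)$ uniformly. Integrating against $\Gamma$ yields $\langle\widehat A_\pm/a,A^\star\rangle_F\ge\|A^\star\|_F^2-o(1)$. Hence $\|\widehat A_\pm/a-A^\star\|_F\to0$, which implies uniform convergence. The argument is uniform over $\theta$ in compact subsets of $(0,\infty)$. ∎

### A.4. Proofs of Theorem 3.2 and Proposition 3.6

**The level sets of $F$ are null.** Only case (b) needs an argument. On $\operatorname{supp}\Gamma$ we have $F=\sigma$, and outside it $F$ is real-analytic. It therefore suffices to show that $F$ is not constant on any ball disjoint from $\operatorname{supp}\Gamma$.

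Rescale so that $\theta=1$, and let $\mathcal L=4-\Delta$. For half-integer $\nu$, the function $\kappa^2$ is a polynomial in $|x|$ times $e^{-2|x|}$. The Fourier transform of $e^{-u|x|}$ is $c_du(u^2+|\omega|^2)^{-(d+1)/2}$. Differentiating in $u$ shows that $\mathcal L^qF=P(\Delta)\Gamma$ for a polynomial $P$ and some $q$ with $2q\in\mathbb N$.

Suppose that $F$ is constant on such a ball. After mollifying and shrinking the ball, $F$ is smooth and positive, and $\mathcal L^qF=0$ on the ball.

- If $q$ is an integer, then $4^qF=0$ on the ball, a contradiction.
- Otherwise, $v=\mathcal L^{q-1/2}\partial_jF$ and $\mathcal L^{1/2}v$ both vanish on the ball. By the anti-locality theorem (see Murata, 1973), a function $v\in H^1(\mathbb R^d)$ with this property is zero. So $\nabla F=0$ on $\mathbb R^d$, which is impossible because $F$ is positive and decays.

**Additive calibration.** The law of $F(X)$ is atomless and its support is an interval, so $t$ is unique. Let $a\to\infty$ be the normalization in Theorem 3.1. For a calibration point, $S/a+F(X)\to0$. By Markov's inequality, only a vanishing fraction of the calibration points have $|S/a+F(X)|>\epsilon$. Hence $\widehat q/a\to-t$, and
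$$(\widehat f_\pm(X)+\widehat q)/a\to F(X)-t .$$
Both half-widths thus tend to $-\infty$ when $F(X)<t$, and to $+\infty$ when $F(X)>t$. This proves Theorem 3.2. ∎

**Multiplicative calibration.** By Theorem 3.1(a), $a(h)$ times the multiplicative score converges to $|\varepsilon|$. Hence $a(h)\widehat q\to z$, and $\widehat q\,\widehat f_\pm\to z\sigma$ in measure. ∎

### A.5. Proofs of Theorem 3.3 and Corollary 3.4

Let $\ell=-\widehat q$. By (2), $\widehat f_\pm-\ell\to z\sigma$ in measure. Since $\widehat f_\pm\ge0$, we have $\ell\ge-C$.

**Lemma A.4.** *Assume (2) and $|\widehat A_\pm|_w\le Ca(w)$. For every $\epsilon>0$, outside a vanishing fraction of the cells of side $w$,*
$$\sup_Q|\widehat f_\pm-\ell-z\sigma|\le\epsilon\,(a(w)+|\ell|).$$

*Proof.* By (2), $l_Q\le|\ell|+C$ outside a vanishing fraction of the cells. Let $g=(\widehat f_\pm-\ell-z\sigma)/(a(w)+|\ell|)$. By Lemma A.3(ii), outside a fraction $C/L+o(1)$ of the cells, $g$ rescaled to the unit cube has a modulus of continuity depending only on $L$ and $\sigma$. On such a cell, $\sup|g|>\epsilon$ forces $|g|>\epsilon/2$ on a fixed proportion of the cell. Since $g\to0$ in measure, this happens on a vanishing fraction of the cells. Now let $L\to\infty$. ∎

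Along a subsequence, one of three regimes holds. We exclude the first two.

**Regime 1: $h\to0$ and $nh^d\to\infty$.** Theorem 3.1(a) gives $\widehat f_+/a(h)\to\sigma$, while (2) gives $(\widehat f_+-\ell)/a(h)\to0$. Then $\sigma$ is constant, a contradiction.

**Regime 2: $nh^d$ is bounded.** We first show that
$$\Omega(\widehat A_\pm)\le CR,\qquad bP_n\widehat f_\pm\le C(b+R).\tag{9}$$
If $b=O(R)$, use $B=B_{[n]}$ at a dyadic scale comparable to, and at most, $\min(\theta,n^{-1/d})$. By (R2), $\sum H_Q^j\le3^d\sum|r_i|^j\le Cn$ for $j=1,2$, so $\Omega(B)\le CR$. By (4), and by (R1) at its smallest scale, $P_nf_B\le C$. The optimal value is thus at most $CR$.

In the grid case, put disjoint bumps of radius $c\min(\theta,n^{-1/d})$ at the $X_i$, with values $\min(\widehat f_\pm(X_i),|r_i|)$ at their centers. This pair is feasible. Truncating both sides at the same level increases neither the width term nor the training set penalty. Optimality and Lemma A.2 then give (9).

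Suppose first that $n\theta^d\to0$. By (9), $\min(\operatorname{tr}\widehat A_+,\|\widehat A_+\|_F^2)\le Cn$, so $\int_{\mathcal X}\widehat f_+\to0$ by Lemma A.3(i). By (2), $\sigma$ is constant, a contradiction.

Otherwise, take the smallest dyadic $w\ge n^{-1/d}$. Then $a(w)\asymp1$ and $R\asymp\rho(w)$, so $|\widehat A_\pm|_w\le C$ by (6).

- If $\theta\asymp w$, then $\int_{\mathcal X}\widehat f_+\le C$.
- If $\theta/w\to\infty$, then $b=\rho(h)\ge cR$, and $P_n\widehat f_+\le C$.

Apply Lemma A.4 with $\epsilon=1/2$. Since $\operatorname{avg}\pi_Q^4\le C$, the exceptional cells contain only $o(n)$ points. Either of the two bounds then shows that $\ell$ is bounded. Hence $r_i\le\widehat f_+(X_i)\le C$ for all but $o(n)$ indices, which contradicts (R2).

**Regime 3: $h\ge c$.** Now $\theta\ge c$ and $b\le C\rho(1)$. With $a=a(1)$, (5) and (6) give $|\widehat A_\pm|_1\le Ca$. There is only one cell of side $1$, so Lemma A.4 gives
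$$\sup_{\mathcal X}|\widehat f_\pm-\ell|=o(a+|\ell|).$$
By (C2), $\sup\widehat f_\pm\ge(\bar\sigma-o(1))a$. Hence $\ell\ge(\bar\sigma-o(1))a$, and then $\inf_{\mathcal X}\widehat f_\pm\ge(\bar\sigma-o(1))a$. Again by (C2), every constraint with $\sigma(X_i)\le\bar\sigma-\epsilon$ holds strictly. Deleting inactive constraints from a strictly convex problem does not change its solution. ∎

**Proof of Corollary 3.4.** Generate the $N+1$ models from the same $X_i$ and $\varepsilon_i$, and suppose that all the bands are adaptive. By Theorem 3.3, with probability tending to one, each fit solves the problem that keeps only the constraints with $X_i\in V$. That problem depends on the model only through the selected hyperparameters.

By the pigeonhole principle, two models $j\ne j'$ have the same fit. Along a subsequence, this happens for a fixed pair with probability bounded below. By (2), $\sigma_j-\sigma_{j'}$ is constant. It vanishes on the non-empty set $V$, a contradiction. ∎

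### A.6. Proof of Theorem 3.5

For $\nu>1$, the feature map is differentiable and
$$\kappa(x)^2=1-\beta_\nu|x|^2+o(|x|^2),\qquad\beta_\nu=\frac1{2(\nu-1)}.$$
Write $a=a(1)$ and $r^*=\max_i|r_i|\sim\bar\sigma a$.

**Lemma A.5** (Flat limit). *Fix the weights and let $\theta_+=\theta_-\to\infty$. Put $\tau=\beta_\nu r^*/\theta^2$, and let $y$ attain*
$$\ell=\min_y\max_i\big(|r_i|+\tau|X_i-y|^2\big).$$
*Then $y\in\mathcal X$ and, uniformly on $\mathcal X$,*
$$\widehat f_\pm(x)=\ell-\tau|x-y|^2+o(1+\tau).$$

*Proof.* Put $\bar\tau=1+\tau$ and $G(x)=\ell-\tau|x-y|^2$. Then $G(X_i)\ge|r_i|$ for all $i$. Call $i$ *tight* if equality holds. By first-order optimality, $y$ is a convex combination of tight points.

Since $r^*\le\ell\le r^*+d\tau$ and $\tau=o(a)$, we have $\ell\,k_\theta(\cdot,y)^2=G+o(\tau)$ on $\mathcal X$. So an operator $(\ell+o(\tau))\Pi_y$ is feasible on both sides.

Write $\widehat A_\pm=\ell\,\Pi_y+E_\pm$, with $t_\pm=\langle E_\pm,\Pi_y\rangle_F$ and $e_\pm=\|E_\pm\|_F$. By differentiability and scaling,
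$$\widehat f_\pm(x)=\ell\,k_\theta(x,y)^2+t_\pm+v_\pm\cdot(x-y)+o(e_\pm/\theta),\qquad|v_\pm|\le Ce_\pm/\theta.\tag{10}$$
By (R3), for each tight $i$ and each sign there is an index $j$ with $|X_j-X_i|=o(1)$ and $\pm r_j\ge|r_i|-o(1)$, uniformly in $i$. Thus $\widehat f_\pm(X_j)\ge G(X_j)-o(\bar\tau)$. Average (10) over these points, with the coefficients that represent $y$. The linear term becomes $o(e_\pm/\theta)$, so
$$t_\pm\ge-o(\bar\tau)-o(e_\pm/\theta).\tag{11}$$

Next, $\operatorname{tr}\widehat A_\pm\ge\ell+t_\pm$ and $\|\widehat A_\pm\|_F^2=\ell^2+2\ell t_\pm+e_\pm^2$. Compare with the feasible operator above, using (10) for the width term:
$$\sum_\pm\big\{(2\lambda_2\ell+\lambda_1+b)\,t_\pm+\lambda_2e_\pm^2\big\}\le o(a\bar\tau)+C(e_++e_-)/\theta.\tag{12}$$
Inserting (11) gives $e_+^2+e_-^2\le o(a\bar\tau)+o(a/\theta)(e_++e_-)$. Since $a^2/\theta^2\asymp a\tau$, we obtain $e_\pm^2=o(a\bar\tau)$, and so $e_\pm/\theta=o(\bar\tau)$. Now (11) and (12) give $t_\pm=o(\bar\tau)$, and (10) concludes. ∎

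**Necessity.** Suppose that (2) holds. Fixed weights satisfy $b=O(R)$, so Section A.5 shows that $\theta$ is bounded below.

Assume that $\theta$ has a finite limit along a subsequence. By the proof of Theorem 3.1(b), along a further subsequence $\widehat f_+/a\to F=\int k_\theta(\cdot,y)^2d\Gamma(y)$, for the limiting $\theta$ and a non-zero positive measure $\Gamma$ on $\mathcal X$. By (2), $F$ is constant on $\mathcal X$. But $\kappa$ is $C^1$, with negative radial derivative away from the origin. So $\partial_1F(0)=0$ forces $\Gamma$ to be carried by $\{y_1=0\}$, while $\partial_1F(1,0,\dots,0)=0$ forces it to be carried by $\{y_1=1\}$. This is impossible.

Hence $\theta\to\infty$, and we may assume $y\to x_0\in\mathcal X$ in Lemma A.5. If $\tau\to\infty$, then $(\widehat f_+-\ell)/\tau\to-|x-x_0|^2$, whereas (2) forces this limit to be constant. So $\tau$ has a finite limit $\tau_0$ along a subsequence. By (2), $z\sigma+\tau_0|x-x_0|^2$ is constant, and $\tau_0>0$ because $\sigma$ is not.

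**Sufficiency.** Let $\sigma=\bar\sigma-\beta|x-x_0|^2$, and choose $\theta^2=\beta_\nu\bar\sigma a/(z\beta)$, so that $\tau\to z\beta$. Tight points satisfy $|r_i|\ge r^*-d\tau$. By (C2) they converge to $x_0$, and so does $y$. Lemma A.5 gives $\widehat f_\pm=\ell'+z\sigma+o(1)$ uniformly, where $\ell'=\ell-z\bar\sigma$.

The calibration scores are therefore $\sigma(X)(|\varepsilon|-z)-\ell'+o(1)$. The unique $(1-\alpha)$-quantile of $\sigma(X)(|\varepsilon|-z)$ is $0$. Hence $\widehat q+\ell'\to0$, which gives (2). ∎
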